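# Curvature separates equilibrium problems from variational inequalities on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pseudomonotone equilibrium problems on finite-dimensional Hadamard manifolds, with a bifunction that is upper semicontinuous in its first variable and convex on the manifold in its second. In Euclidean space these problems include all smooth monotone variational inequalities. We prove that this property characterizes flatness: every non-flat Hadamard manifold carries a smooth monotone vector field for which no such bifunction gives the same solutions on all compact convex sets. In negative curvature, the diagonal subdifferential of every such bifunction is strictly pseudomonotone off its zeros, and we determine exactly the manifolds on which this happens. In hyperbolic space it is the only obstruction for continuous subanalytic fields on compact convex sets. As an application, if the curvature is negative and bounded below and a solution exists, then a two-step inertial subgradient method with diminishing steps converges without an extragradient step, a Lipschitz-type condition or summable inertia.

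## 1. INTRODUCTION

Let $K$ be a nonempty closed convex subset of a Hadamard manifold $\mathbb P$, and let $h$ be a real bifunction with $h(x,x)=0$. The equilibrium problem (EP) asks for $x\in K$ such that
$$h(x,y)\ge 0\quad\forall\,y\in K.\tag{1.1}$$
We write $\Omega$ for its solution set. For a vector field $F$, the variational inequality problem (VIP) asks for $x\in K$ such that
$$\langle F(x),\exp_x^{-1}y\rangle\ge0\quad\forall\,y\in K.\tag{1.2}$$
Since Blum and Oettli [4], a main reason for studying (1.1) has been that it contains (1.2). Colao et al. [6] brought this programme to Hadamard manifolds.

The inclusion also shapes the algorithms. A plane rotation is a monotone field on which explicit steps move away from the solution. Methods with one subgradient step per iteration therefore need an extra hypothesis, such as paramonotonicity or a cutting plane property; see Crouzeix et al. [8] and Santos and Scheimberg [17]. The usual alternative is the extragradient method, studied on Hadamard manifolds by Cruz Neto et al. [10]:
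$$\begin{cases}w_k=\arg\min_{y\in K}\{\rho_kh(x_k,y)+\tfrac12d^2(x_k,y)\},\\ x_{k+1}=\arg\min_{y\in K}\{\rho_kh(w_k,y)+\tfrac12d^2(x_k,y)\}.\end{cases}\tag{1.3}$$
Abass, Adamu and Aphane [1] proposed a self-adaptive subgradient version of (1.3) with two inertial extrapolations. They assume that $h$ is pseudomonotone, upper semicontinuous in $x$, convex on $\mathbb P$ in $y$ and of Lipschitz type, and that the inertial parameters are summable. For recent proximal methods, see [11, 18].

Our starting point is Example 4.4 of [1], where a VIP is treated through $h(x,y)=\langle F(x),\exp_x^{-1}y\rangle$. This formula generally loses convexity in $y$ on a curved manifold, as shown by Kristály et al. [13] and Cruz Neto et al. [9]. Wang et al. [19] repaired several resulting arguments by passing from EP to VIP, and Criscitiello and Boumal [7] found obstructions to convex interpolation in hyperbolic space. These works do not decide whether some *other* convex bifunction represents a given VIP, or which fields arise from equilibrium problems.

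Our contributions are the following. The standing hypotheses on $h$ are those of [1] without the Lipschitz-type condition.

(i) Every smooth monotone VIP is equivalent to a pseudomonotone EP, in the sense of Definition 2.3, if and only if $\mathbb P$ is flat (Theorem 3.7).

(ii) Pseudomonotonicity of $h$ always forces strict pseudomonotonicity of its diagonal subdifferential off its zeros if and only if no geodesic segment carries a nonzero parallel normal Jacobi field. All negatively curved Hadamard manifolds satisfy this condition (Theorem 3.8).

(iii) On a compact convex subset of hyperbolic space, a continuous subanalytic field comes from a pseudomonotone EP if and only if it is strictly pseudomonotone off its zeros (Theorem 3.9).

(iv) On the manifolds in (ii), if $\Omega\ne\emptyset$ and either $K$ is bounded or the curvature is bounded below, one subgradient and one projection per iteration suffice, even with constant inertia (Theorem 3.10). In pinched negative curvature, for smooth problems on a compact set where the field has no zero, the non-inertial iterates converge at a dimension-free rate (Theorem 3.11).

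Thus, in negative curvature, the usual hypotheses already exclude the rotations that the second step of (1.3) is meant to handle.

## 2. PRELIMINARIES

Throughout, $\mathbb P$ is a Hadamard manifold of finite dimension $n$, and convexity means geodesic convexity. The metric projection $P_K$ is nonexpansive. A Jacobi field along a geodesic $\gamma$ solves $J''+R(J,\gamma')\gamma'=0$; it is *normal* if $J\perp\gamma'$. We write $d_a=d(\cdot,a)$ and $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2$. See [5, 16] for background.

A finite convex function $f$ on an open convex set has a nonempty compact convex subdifferential at each point, and
$$f'(x;u)=\max_{\xi\in\partial f(x)}\langle\xi,u\rangle.\tag{2.1}$$
If $f$ is finite and convex on $\mathbb P$, then $x\in K$ minimizes it over $K$ exactly when some $\xi\in\partial f(x)$ satisfies $\langle\xi,\exp_x^{-1}y\rangle\ge0$ for all $y\in K$; see [14].

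**Example 2.1.** Let $[x,y]=\sum_{i\le n}x_iy_i-x_{n+1}y_{n+1}$ and $\mathbb H^n=\{x:[x,x]=-1,\ x_{n+1}>0\}$. Then $\cosh d(x,y)=-[x,y]$, and every linear function $l$ satisfies $l''=l$ along unit-speed geodesics.

The Klein map $x\mapsto\bar x=(x_1,\dots,x_n)/x_{n+1}$ sends geodesics to chords of the unit ball. For $\xi\in T_x\mathbb H^n$ put $\bar\xi=(\xi_1,\dots,\xi_n)$. Since $[\xi,x]=0$, we have, for $y\neq x$,
$$\frac{\sinh d(x,y)}{d(x,y)}\langle\xi,\exp_x^{-1}y\rangle=[\xi,y]=y_{n+1}\,\bar\xi\cdot(\bar y-\bar x).\tag{2.2}$$
This map was used in optimization by Martínez-Rubio [15].

**Definition 2.2.**

(i) A bifunction $h$ is *pseudomonotone* on $K$ if $h(x,y)\ge0$ implies $h(y,x)\le0$ for $x,y\in K$.

(ii) A field $F$ is *monotone* if $\langle F(x),\exp_x^{-1}y\rangle+\langle F(y),\exp_y^{-1}x\rangle\le0$ for all $x,y$. For smooth $F$ on $\mathbb P$, this means $\langle\nabla_uF,u\rangle\ge0$ for all $u$.

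(iii) A set-valued field $A$ on $K$ is *strictly pseudomonotone off its zeros* if, for distinct $x,y\in K$, $\xi\in A(x)$ and $\eta\in A(y)$,
$$\langle\eta,\exp_y^{-1}x\rangle\ge0\ \Longrightarrow\ \langle\xi,\exp_x^{-1}y\rangle\le0,$$
where the last inequality is strict unless $0\in A(x)$.

**Definition 2.3.** Put $A_h(x)=\partial h(x,\cdot)(x)$. We say that $h$ *represents* $F$ on $K$ if $A_h(x)=\{F(x)\}$ for all $x\in K$. We call $h$ and $F$ *equivalent* on $K$ if their EP and VIP have the same solutions on every compact convex subset of $K$.

Representation implies equivalence. The feasible set must be allowed to vary here, since any one nonempty closed convex set $S\subset K$ is the solution set for $h(x,y)=d(y,S)-d(x,S)$.

**Proposition 2.4** (standard comparison results [16]).

(i) The norm of a Jacobi field is a convex function.

(ii) Away from $a$, we have $\operatorname{Hess}d_a(u,u)\ge\|u\wedge\nabla d_a\|^2/d_a$.

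(iii) If $\sec\ge-\chi^2$ on a ball centred at $q$ that contains $x$ and $y$, then
$$d^2(y,q)\le d^2(x,q)-2\langle\exp_x^{-1}y,\exp_x^{-1}q\rangle+\big(1+\chi d(x,q)+\chi d(x,y)\big)d^2(x,y).$$

**Proposition 2.5** (Fermi coordinates [12]). Let $\gamma:\mathbb R\to\mathbb P$ be a unit-speed geodesic with parallel orthonormal normal frame $E_1,\dots,E_{n-1}$. In the global coordinates $(t,z)\mapsto\exp_{\gamma(t)}\sum z^iE_i(t)$, with index $0$ for $t$, the metric satisfies, locally uniformly,
$$g_{00}=1-\sum R_{ij}(t)z^iz^j+O(|z|^3),\qquad g_{0i}=O(|z|^2),\qquad g_{ij}=\delta_{ij}+O(|z|^2),$$
where $R_{ij}=\langle R(E_i,\gamma')\gamma',E_j\rangle$.

**Lemma 2.6** (Łojasiewicz inequality [3, Theorem 6.4]). Let $f_1,f_2$ be continuous subanalytic functions on a compact subanalytic set, with $f_1^{-1}(0)\subset f_2^{-1}(0)$. Then $|f_1|\ge c|f_2|^r$ for some $c,r>0$.

## 3. MAIN RESULTS

We use the following hypotheses on the bifunction and, where stated, on the manifold.

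**Assumption 3.1.** We call $h:K\times\mathbb P\to\mathbb R$ *admissible* if:

(A1) $h$ is pseudomonotone on $K$ and $h(x,x)=0$ for $x\in K$;

(A2) $h(\cdot,y)$ is upper semicontinuous for each $y\in\mathbb P$;

(A3) $h(x,\cdot)$ is convex on $\mathbb P$ for each $x\in K$.

**Assumption 3.2.** (R) No nonconstant geodesic segment carries a nonzero parallel normal Jacobi field.

Such a field spans a plane of zero curvature with $\gamma'$, so negative sectional curvature implies (R).

**Algorithm 3.3.** Two-step inertial subgradient method for EP.

*Initialization:* Choose $x_{-1},x_0,x_1\in K$ and $\rho_k>0$ with $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$. Choose $\theta_k\in[0,\theta]$ and $\beta_k\in[0,\beta]$, where $\nu:=\theta+2\beta<1$. Set $k=1$.

*Step 1:* Take $\xi_k\in A_h(x_k)$ and put $\lambda_k=\rho_k/\max\{1,\|\xi_k\|\}$.

*Step 2:* Compute
$$p_k=-\lambda_k\xi_k-\theta_k\exp_{x_k}^{-1}x_{k-1}-\beta_k\exp_{x_k}^{-1}x_{k-2},\qquad x_{k+1}=P_K(\exp_{x_k}p_k).$$
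Increase $k$ by one and repeat.

We need three lemmas. The first is an infinitesimal relative of the flat strip theorem [5], and it requires no differentiability.

**Lemma 3.4.** Let $f$ be finite and convex on an open convex set $U$, with $\inf_Uf<0$. Suppose $f$ vanishes on a nonconstant geodesic $\gamma:[0,1]\to U$. Let $\xi(t)$ be the element of least norm in $\partial f(\gamma(t))$. Then $\xi$ is a nonzero parallel normal Jacobi field on $(0,1)$.

*Proof.* No point of $\gamma$ minimizes $f$, so $\sigma(t):=\|\xi(t)\|>0$. The subgradient inequality in both directions along $\gamma$ gives $\xi\perp\gamma'$ on $(0,1)$.

Fix $0<t<b<1$ and put $y_\varepsilon=\exp_{\gamma(b)}(-\varepsilon\xi(b)/\sigma(b))$. By (2.1) and the minimality of $\xi(b)$,
$$f(y_\varepsilon)=-\varepsilon\sigma(b)+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$
Let $\gamma_\varepsilon:[0,b]\to U$ be the geodesic from $\gamma(0)$ to $y_\varepsilon$. Its variation field $J$ is a Jacobi field with $J(0)=0$ and $\|J(b)\|=1$. Hence $\|J(t)\|\le t/b$. Convexity gives
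$$\langle\xi(t),\exp^{-1}_{\gamma(t)}\gamma_\varepsilon(t)\rangle\le f(\gamma_\varepsilon(t))\le\frac tb f(y_\varepsilon).$$
Dividing by $\varepsilon$ and passing to the limit, we get
$$-\frac tb\sigma(t)\le\langle\xi(t),J(t)\rangle\le-\frac tb\sigma(b).\tag{3.1}$$
Thus $\sigma(t)\ge\sigma(b)$. Reversing $\gamma$ gives the opposite inequality, so $\sigma$ is constant on $(0,1)$.

Equality in (3.1) now forces $J(t)=tE(t)/b$, where $E=-\xi/\sigma$. In particular, $E$ is a smooth unit field on $(0,b)$. The Jacobi equation yields
$$\frac1{b^2}=\frac12(\|J\|^2)''=\frac1{b^2}+\frac{t^2}{b^2}\Big(\|E'\|^2-\langle R(E,\gamma')\gamma',E\rangle\Big).$$
As the curvature is nonpositive, $E'=0$. Then $J''=0$, so $R(E,\gamma')\gamma'=0$. Since $b$ was arbitrary, the lemma follows. □

The second lemma corrects an approximate construction without changing it on a given segment.

**Lemma 3.5.** Take Fermi coordinates along $\gamma$. Let $p=\gamma(0)$, $\delta>0$ and $B=\bar B(p,2\delta)$. There is a smooth convex function $\psi\ge0$ on $\mathbb P$, vanishing on $\gamma([-\delta,\delta])$, with the following property. If $S$ is a smooth compactly supported symmetric 2-tensor with
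$$S_{00}=O(|z|^2),\qquad S_{0i}=O(|z|)\quad\text{on }B,\tag{3.2}$$
then $|S(u,u)|\le C\operatorname{Hess}\psi(u,u)$ on $T\mathbb P$ for some $C$.

*Proof.* Put $a=\gamma(-4\delta)$ and $b=\gamma(4\delta)$. Choose smooth convex nondecreasing functions $\phi_1,\phi_2$ on $[0,\infty)$ as follows. The function $\phi_1$ is constant near $0$, and $\phi_1(s)=s$ for $s\ge\delta$. The function $\phi_2$ vanishes on $[0,\delta]$, and $\phi_2''>0$ on $(\delta,\infty)$. Set
$$\psi=\phi_1(d_a)+\phi_1(d_b)-8\delta+\phi_2(d_p).$$
This function is smooth, convex and nonnegative, and it vanishes on the required segment. Its Hessian is positive definite outside $\bar B(p,\delta)$. By compactness of the support of $S$, it suffices to prove the estimate on $B$.

Write $n_a=\nabla d_a$, $n_b=\nabla d_b$ and $Q(u)=\|u\wedge n_a\|+\|u\wedge n_b\|$. Below, $c$ and $C$ denote positive constants. Proposition 2.4(ii) gives $\operatorname{Hess}\psi(u,u)\ge cQ(u)^2$ on $B$.

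Off the line $\gamma(\mathbb R)$ we have $n_a\ne\pm n_b$. On its intersection with $B$, the field $n_a+n_b$ vanishes, and its derivative $\operatorname{Hess}(d_a+d_b)$ is positive definite in normal directions. Consequently,
$$\|n_a\wedge n_b\|=\tfrac12\|n_a+n_b\|\,\|n_a-n_b\|\ge c|z|\quad\text{on }B.$$
The sine of the angle between lines satisfies the triangle inequality, so $Q(u)\ge c|z|\|u\|$.

Let $u_z$ denote the $z$-components of $u$. Since $n_a-\partial_t=O(|z|)$,
$$|u_z|\le C\|u\wedge\partial_t\|\le C\big(\|u\wedge n_a\|+|z|\|u\|\big)\le CQ(u).$$
By (3.2), $|S(u,u)|\le C(|z|\|u\|+|u_z|)^2\le CQ(u)^2$. □

Lemma 3.4 shows that a non-minimal level set of a convex function on $\mathbb H^n$ contains no segment. The third lemma shows that it can still be flat to any finite order.

**Lemma 3.6.** Let $x\in\mathbb H^n$, let $e\in T_x\mathbb H^n$ be a unit vector, and let $b>0$ and $N\ge1$. Put $u(y)=-[e,y]$ and $s(y)=\cosh d(x,y)-1$. There is a convex function $f=f_{x,e,b}$ on $\mathbb H^n$ such that:

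(i) $|f|\le|u|+s$, and $f$ is differentiable at $x$ with gradient $e$;

(ii) $f(y)<0$ whenever $y\ne x$ and $u(y)\ge b\,s(y)^{N+1}$;

(iii) $f_{x,e,b}(y)$ is jointly continuous in $(x,e,b,y)$.

*Proof.* For $j\ge0$ define
$$w_j=2^{-j},\qquad s_j=(w_j/b)^{1/N},\qquad\alpha_j=\prod_{i\ge j}(1+2s_i)^{-1},\qquad f_j=\alpha_j\big(w_j(s-s_j)-u\big).$$
Since $\sum s_j<\infty$, the numbers $\alpha_j$ are positive and increase to $1$. Put
$$f^{(j)}=\max\{-\alpha_0(1+s_0),f_0,\dots,f_j\},\qquad f=\sup_jf^{(j)}.$$

We prove by induction that $f^{(j)}$ is convex. Up to an additive constant, $f^{(0)}$ is the positive part of the linear function $l=\alpha_0(1+s-u)$. It is convex because $l''=l$.

For $j\ge1$, along unit-speed geodesics we have $f_j''=\alpha_j(w_j(1+s)-u)$. Hence $f^{(j)}=\max\{f^{(j-1)},f_j\}$ is locally convex on the open set $\{u<w_j(1+s)\}$. At every other point,
$$\frac{f_{j-1}-f_j}{\alpha_{j-1}}=2s_{j-1}\big(u-w_j(1+s)\big)+w_js+(1+2s_{j-1})w_js_j>0,$$
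so $f^{(j)}=f^{(j-1)}$ nearby. Thus each $f^{(j)}$ is convex, and so is $f$.

We have $f_j\to-u$ locally uniformly in all the variables. Therefore $f$ is the locally uniform limit of $\max\{f^{(j)},-u\}$, which proves (iii). Also $-u\le f\le|u|+s$.

For fixed $j$ we have $f^{(j)}(x)<0$, so $f^{(j)}<-u$ near $x$. On that neighbourhood,
$$0\le f+u\le(1-\alpha_j)|u|+s.$$
Since $j$ is arbitrary, $u=O(d_x)$ and $s=O(d_x^2)$, we get $f=-u+o(d_x)$. This proves (i).

Finally, suppose $u\ge bs^{N+1}>0$ at $y$. If $s\le s_j$, then $f_j(y)<0$. If $s>s_j$, then $u\ge bs_j^Ns=w_js$, and again $f_j(y)<0$. Since $f_j(y)\to-u(y)<0$, we obtain (ii). □

**Theorem 3.7.** If $\mathbb P$ is flat, every smooth monotone field on $\mathbb P$ is represented by an admissible bifunction.

If $\mathbb P$ is not flat, there are a smooth monotone field $F$ on $\mathbb P$ and a point $p$ with the following property. For every closed convex neighbourhood $K$ of $p$, no bifunction on $K\times K$ that satisfies (A1) and is convex in its second variable is equivalent to $F$ on $K$.

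*Proof.* In the flat case $\mathbb P$ is Euclidean, and we take $h(x,y)=\langle F(x),y-x\rangle$.

Otherwise, choose orthonormal $e,v\in T_p\mathbb P$ spanning a plane of negative curvature. Let $\gamma(t)=\exp_p(te)$, and let $J=\sum J^iE_i$ be the normal Jacobi field with $J(0)=v$ and $J'(0)=0$. In Fermi coordinates define
$$X=\sum_iJ^i(t)\,\partial_{z^i}-\Big(\sum_i(J^i)'(t)z^i\Big)\partial_t.$$
By Proposition 2.5, the Lie derivative of the metric satisfies
$$(\mathcal L_Xg)_{00}=-2\sum_j\Big((J^j)''+\sum_iR_{ij}J^i\Big)z^j+O(|z|^2)=O(|z|^2),$$
$$(\mathcal L_Xg)_{0i}=(J^i)'-(J^i)'+O(|z|)=O(|z|).$$
Take $\delta=1$, and let $\omega$ be a smooth compactly supported function equal to $1$ near $B$. Recall that $\mathcal L_Yg(u,u)=2\langle\nabla_uY,u\rangle$. Lemma 3.5, applied to $\mathcal L_{\omega X}g$, shows that
$$F=\omega X+C\nabla\psi$$
is monotone for large $C$. Since $\nabla\psi=0$ on $\gamma([-1,1])$, we have $F=J$ there.

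Suppose that a bifunction $h$ as in the statement is equivalent to $F$ on $K$. Choose an open ball $U\subset K$ about $p$ and a segment $I=\gamma([-\varepsilon,\varepsilon])\subset U$ with $0<\varepsilon\le1$. As $F$ is normal to $I$, every point of $I$ solves the VIP on $I$. Hence $h\ge0$ on $I\times I$, and pseudomonotonicity gives $h=0$ there. In particular, $f=h(p,\cdot)$ vanishes on $I$.

Equivalence on short segments issuing from $p$ gives $f'(p;u)<0$ whenever $\langle v,u\rangle<0$. So $\inf_Uf<0$, and by (2.1) every element of $\partial f(p)$ is a positive multiple of $v$. Lemma 3.4 yields $R(v,e)e=0$, a contradiction. □

**Theorem 3.8.** The following statements about $\mathbb P$ are equivalent.

(a) Condition (R) holds.

(b) For every $K$ and every admissible $h$, the field $A_h$ is strictly pseudomonotone off its zeros.

(c) For every $K$ and every admissible $h$,
$$\langle\xi,\exp_x^{-1}q\rangle<0\qquad\forall\,q\in\Omega,\ x\in K\setminus\Omega,\ \xi\in A_h(x).\tag{3.3}$$

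If (R) fails, then (b) and (c) fail for $K=\mathbb P$ and a smooth $h$ with $h(x,y)=-h(y,x)$.

*Proof.* Assume (R). Let $x,y\in K$ be distinct, with $h(y,x)\ge0$, and let $\xi\in A_h(x)$. Then
$$\langle\xi,\exp_x^{-1}y\rangle\le h(x,y)\le0.$$
Suppose the left side is zero. On the segment from $x$ to $y$, the function $h(x,\cdot)$ is nonnegative by the subgradient inequality and nonpositive by convexity. Lemma 3.4 and (R) therefore give $h(x,\cdot)\ge0$ on $\mathbb P$. Thus $0\in A_h(x)$ and $x\in\Omega$.

The hypothesis $h(y,x)\ge0$ holds if $\langle\eta,\exp_y^{-1}x\rangle\ge0$ for some $\eta\in A_h(y)$. It also holds if $y\in\Omega$. This proves (b) and (c).

Now suppose (R) fails. Choose Fermi coordinates and $\delta>0$ so that $E_1$ is a Jacobi field on $[-2\delta,2\delta]$. Then $R_{1j}(t)=0$ on $B$, where $|t|\le2\delta$. The Hessians of the coordinate functions are the negatives of the Christoffel symbols. By Proposition 2.5, all these symbols are $O(|z|)$ on $B$, and
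$$\Gamma^0_{00}=O(|z|^2),\qquad\Gamma^1_{00}=\sum_jR_{1j}z^j+O(|z|^2)=O(|z|^2).$$
With a cutoff $\omega$ as before, the bounded functions $\tau=\omega t$ and $\ell=\omega z^1$ have Hessians satisfying (3.2). By Lemma 3.5,
$$h(x,y)=\tau(x)\ell(y)-\ell(x)\tau(y)+C\big(\psi(y)-\psi(x)\big)$$
is convex in $y$ for all $x$, once $C$ is large. It is smooth and skew-symmetric, hence admissible on $\mathbb P$.

We have $h(p,\cdot)=C\psi\ge0$, so $p\in\Omega$ and $0\in A_h(p)$. At $x=\gamma(\delta)$ we have $A_h(x)=\{\delta E_1\}$. This vector is nonzero, so $x\notin\Omega$, and it is orthogonal to $\exp_x^{-1}p$. Both (b) and (c) fail. □

**Theorem 3.9.** Let $K\subset\mathbb H^n$ be compact and convex, and let $F$ be a continuous vector field on $K$ with subanalytic graph. For example, $F$ may be real-analytic near a closed ball or a polytope $K$. Then $F$ is represented by an admissible bifunction if and only if it is strictly pseudomonotone off its zeros. The bifunction can be chosen jointly continuous.

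*Proof.* Necessity follows from Theorem 3.8. For sufficiency, put
$$a(x,y)=[F(x),y],\qquad s(x,y)=-[x,y]-1,\qquad D=\{(x,y)\in K^2:a(x,y)\le a(y,x)\}.$$
The set $D$ is compact and subanalytic. By (2.2), $a(x,y)$ has the sign of $\langle F(x),\exp_x^{-1}y\rangle$.

If $(x,y)\in D$ and $a(x,y)\ge0$, then also $a(y,x)\ge0$, so the hypothesis forces $x=y$ or $F(x)=0$. Hence $a\le0$ on $D$, and $a$ vanishes there only where $\|F(x)\|^2s(x,y)$ does. Lemma 2.6, with its exponent enlarged if necessary, gives $c>0$ and $N\ge1$ such that
$$-a(x,y)\ge c\big(\|F(x)\|^2s(x,y)\big)^{N+1}\quad\text{on }D.\tag{3.4}$$
Set $h(x,\cdot)=0$ when $F(x)=0$. Otherwise set
$$h(x,y)=\|F(x)\|\,f_{x,e,b}(y),\qquad e=\frac{F(x)}{\|F(x)\|},\qquad b=c\|F(x)\|^{2N+1}.$$
By Lemma 3.6, $h$ vanishes on the diagonal, is convex in $y$ and represents $F$. It is jointly continuous; at zeros of $F$ this follows from the bound in Lemma 3.6(i). By (3.4) and Lemma 3.6(ii), $h\le0$ on $D$, with strict inequality if $x\ne y$ and $F(x)\ne0$.

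It remains to check pseudomonotonicity. Suppose $h(x,y)\ge0$ and $h(y,x)>0$. Then $x\ne y$ and $(y,x)\notin D$, so $a(x,y)<a(y,x)$ and $(x,y)\in D$. Since $h(x,y)\ge0$, we must have $F(x)=0$. But then $a(x,y)=0<a(y,x)$, contrary to the hypothesis on $F$. □

We now turn to Algorithm 3.3. Once (3.3) is available, the argument follows the pattern of Santos and Scheimberg [17], with the inertial terms handled as in Alvarez and Attouch [2].

**Theorem 3.10.** Let $\mathbb P$ satisfy (R), let $h$ be admissible and let $\Omega\ne\emptyset$. Suppose that $K$ is bounded or that the sectional curvature is bounded below. Then every sequence generated by Algorithm 3.3 converges to a point of $\Omega$.

*Proof.* Put $r_k=d(x_k,x_{k-1})$. Nonexpansiveness of $P_K$ gives
$$r_{k+1}\le\|p_k\|\le\rho_k+(\theta+\beta)r_k+\beta r_{k-1}.$$
Since $\nu<1$, Minkowski's inequality applied to partial sums shows that $\sum r_k^2<\infty$. Hence also $\sum\|p_k\|^2<\infty$.

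Fix $q\in\Omega$ and put
$$D_k=d^2(x_k,q),\qquad\Delta_k=\max\{D_k-D_{k-1},0\},\qquad a_k=-\langle\xi_k,\exp_{x_k}^{-1}q\rangle.$$
By pseudomonotonicity, $a_k\ge-h(x_k,q)\ge0$.

If $K$ is bounded, all the points $x_k$ and $\exp_{x_k}p_k$ lie in one compact ball about $q$. Under either hypothesis, Proposition 2.4(iii) therefore applies with a fixed $\chi$. As the steps are bounded, there is a constant $C$ such that
$$D_{k+1}\le D_k-2\langle p_k,\exp_{x_k}^{-1}q\rangle+C(1+D_k)\|p_k\|^2$$
and, for $i=1,2$,
$$2\langle\exp_{x_k}^{-1}x_{k-i},\exp_{x_k}^{-1}q\rangle\le D_k-D_{k-i}+C(1+D_k)d^2(x_k,x_{k-i}).$$
Combining these inequalities gives
$$D_{k+1}-D_k+2\lambda_ka_k\le(\theta+\beta)\Delta_k+\beta\Delta_{k-1}+\varepsilon_k(1+D_k),\tag{3.5}$$
where $\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$.

The right side of (3.5) also bounds $\Delta_{k+1}$. With $V_m=\sum_{k=0}^m\Delta_k$, we have $D_k\le D_{-1}+V_k$, and so
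$$(1-\nu)V_{m+1}\le\Delta_0+\Delta_1+\sum_{k=1}^m\varepsilon_k(1+D_{-1}+V_k).$$
The discrete Gronwall inequality shows that $\{V_m\}$ is bounded. Thus $d(x_k,q)$ converges for every $q\in\Omega$, and $\{x_k\}$ is bounded. Summing (3.5) gives $\sum\lambda_ka_k<\infty$.

The sequence $\{\xi_k\}$ is bounded too. Otherwise, along a subsequence, $x_k\to x$, $\|\xi_k\|\to\infty$ and $\xi_k/\|\xi_k\|\to e$. For $y=\exp_xe$ we would get $h(x_k,y)\ge\langle\xi_k,\exp_{x_k}^{-1}y\rangle\to\infty$, contrary to (A2).

It follows that $\sum\lambda_k=\infty$. Hence, along a subsequence, $a_k\to0$ and $(x_k,\xi_k)\to(x^*,\xi^*)$. By (A2), for every $y\in\mathbb P$,
$$h(x^*,y)\ge\limsup h(x_k,y)\ge\langle\xi^*,\exp_{x^*}^{-1}y\rangle.$$
So $\xi^*\in A_h(x^*)$ and $\langle\xi^*,\exp_{x^*}^{-1}q\rangle=0$. By (3.3), $x^*\in\Omega$. Therefore $d(x_k,x^*)$ converges, and its limit is zero. □

For smooth bifunctions, the strictness in Theorem 3.8 has an explicit modulus.

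**Theorem 3.11.** Let $\sec\le-\kappa^2$ with $\kappa>0$, and let $h$ be admissible. Suppose each $h(x,\cdot)$ has an $L$-Lipschitz gradient on the $1/\kappa$-neighbourhood of $K$, where $L>0$. Write $A_h(x)=\{F(x)\}$, and let $q\in\Omega$.

(i) For every $x\in K$,
$$-\langle F(x),\exp_x^{-1}q\rangle\ge\frac{\min\{1,\kappa d(x,q)\}^4\,\|F(x)\|^2}{6400\,(L+\kappa\|F(x)\|)}.$$

(ii) Suppose also that $\sec\ge-\chi^2$, that $\operatorname{diam}K\le\Lambda$ and that $\|F\|\ge\sigma>0$ on $K$. Then Algorithm 3.3 with $\theta=\beta=0$ and $\rho_k=k^{-2/3}$ satisfies
$$d^2(x_{k+1},q)\le\frac32\Big(\zeta+\frac1{4\mu}\Big)k^{-1/3},$$
where
$$\zeta=1+\chi(\Lambda+1),\qquad\mu=\frac{\min\{\kappa,1/\Lambda\}^4\sigma^2}{3200(L+\kappa\sigma)\max\{1,\sigma\}}.$$

*Proof of (i).* We may assume $x\ne q$ and $F(x)\ne0$. Put $f=h(x,\cdot)$, $a=-\langle F(x),\exp_x^{-1}q\rangle$ and $\lambda=\min\{1,\kappa d(x,q)\}$. On the segment $I$ from $x$ to $q$ we have $-a\le f\le0$. Let $G=\max_I\|\nabla f\|$ be attained at $p$, and set
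$$w=\frac{\lambda^2G}{40(L+\kappa G)},\qquad y=\exp_p\Big(-\frac wG\nabla f(p)\Big).$$
Then $f(y)\le-wG+Lw^2/2$. Some endpoint $e$ of $I$ satisfies $d(e,y)\ge d(x,q)/2$. The midpoint $m$ of $e$ and $y$ satisfies
$$f(m)\le-\tfrac12wG+\tfrac14Lw^2.\tag{3.6}$$

We claim that
$$\sinh\big(\kappa d(m,I)\big)\le\frac{\sinh\kappa w}{2\cosh(\lambda/4)}.\tag{3.7}$$
By CAT$(-\kappa^2)$ comparison for the triangle $epy$, it suffices to bound the distance from $m$ to the side $ep$ in the plane of curvature $-\kappa^2$. If this distance is positive, take a half-plane that contains the side and lies at the same distance from $m$. Let $l$ be the hyperbolic sine of $\kappa$ times the signed distance to its boundary, positive outside. Then $l''=\kappa^2l$ along unit-speed geodesics, so
$$l(m)=\frac{l(e)+l(y)}{2\cosh(\kappa d(e,y)/2)}.$$
As $l(e)\le0$ and $l(y)\le\sinh\kappa w$, the claim follows.

Since $\kappa w\le\lambda^2/40$, inequality (3.7) gives
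$$d(m,I)\le\frac w2\cdot\frac{1+\lambda^2/1600}{1+\lambda^2/32}\le\frac w2\Big(1-\frac{\lambda^2}{40}\Big).$$
The subgradient inequality at the point of $I$ nearest to $m$ gives $f(m)\ge-a-G\,d(m,I)$. Together with (3.6) and $Lw\le\lambda^2G/40$, this yields
$$a\ge\frac{\lambda^2wG}{80}-\frac{Lw^2}4\ge\frac{\lambda^4G^2}{6400(L+\kappa G)}.$$
The last expression increases with $G$, and $G\ge\|F(x)\|$. □

*Proof of (ii).* Put $D_k=d^2(x_k,q)$. Part (i), Proposition 2.4(iii) and the arithmetic-geometric mean inequality give
$$D_{k+1}\le D_k-\mu k^{-2/3}D_k^2+\zeta k^{-4/3}\le\Big(1-\frac1k\Big)D_k+\Big(\zeta+\frac1{4\mu}\Big)k^{-4/3}.$$
Multiply by $k$ and sum, using $\sum_{i\le k}i^{-1/3}\le\frac32k^{2/3}$. □

**Remark 3.12.** We record two consequences and the limits of the results.

(i) By (2.2) and Theorem 3.8, the Klein map turns every admissible EP on $\mathbb H^n$ into a Euclidean set-valued VIP that is strictly pseudomonotone off its zeros. Theorem 3.9 is the converse for continuous subanalytic fields on compact convex sets.

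(ii) Under (R), if an admissible EP has two solutions, then every solution $x$ satisfies $h(x,\cdot)\ge0$ on all of $\mathbb P$. Indeed, $h(x,\cdot)$ vanishes on the segment to another solution, and Lemma 3.4 applies.

(iii) We do not claim that the bifunction in Theorem 3.9 is monotone or of Lipschitz type. Theorem 3.10 uses diminishing steps, whereas the steps in [1] stay bounded away from zero.

## 4. EXAMPLES

The following examples are computed exactly. They show the separate roles of convexity and curvature.

**Example 4.1.** On $\mathbb H^2$, let $F(x)=(-x_2,x_1,0)$ and $o=(0,0,1)$. The expression $[F(x),y]=x_1y_2-x_2y_1$ is skew-symmetric, so $F$ is monotone by (2.2). It vanishes whenever $x$ and $y$ lie on a geodesic through $o$. Hence no admissible bifunction represents $F$ on a ball centred at $o$.

If Algorithm 3.3 is run on $K=\mathbb H^2$ without inertia and with $\xi_k=F(x_k)$, then
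$$\cosh d(x_{k+1},o)=\cosh d(x_k,o)\cosh\|p_k\|.$$
The iterates move away from the only solution unless they start there. So Theorem 3.10 does not extend to monotone fields.

Now consider the field given in Klein coordinates by $(-\bar x_2,\bar x_1)+\varepsilon|\bar x|^{2m}\bar x$, with $\varepsilon>0$ and an integer $m\ge0$. This Euclidean map is analytic and strictly monotone. By (2.2) and Theorem 3.9, the field is represented by an admissible bifunction on every closed ball, however small $\varepsilon$ is.

**Example 4.2.** Suppose $\mathbb P$ contains a complete flat totally geodesic plane $K\cong\mathbb R^2$. For a unit vector $e\in\mathbb R^2$, let $b_e(y)=\lim_{s\to\infty}(d(y,-se)-s)$. This Busemann function is convex and 1-Lipschitz, and it equals $e\cdot y$ on $K$. As a decreasing limit, it is upper semicontinuous in $e$.

With $x^\perp=(-x_2,x_1)$, put
$$h(x,y)=|x|\,b_{x^\perp/|x|}(y),\qquad h(0,y)=0.$$
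Then $h$ is admissible, $\Omega=\{0\}$ and $A_h(x)=\{x^\perp\}$. Without inertia, Algorithm 3.3 gives $|x_{k+1}|^2=(1+\lambda_k^2)|x_k|^2$, so it fails from every nonzero starting point.

Symmetric Hadamard manifolds have bounded curvature. Those of rank one satisfy (R), and all others contain a flat plane. Among them, the algorithm therefore solves every solvable admissible EP if and only if the rank is one.

**Example 4.3.** In $\mathbb R^2$, let $K=[0,1]^2$ and $h(x,y)=(y_2-x_2)+\varepsilon(y_1-x_1)$ with $\varepsilon>0$. The unique solution is $0$, and we may take $L=\sigma=1$ and $\Lambda=\sqrt2$. From $(1,0)$, the non-inertial method moves by at most $\varepsilon\rho_k$ at step $k$. No rate uniform in $\varepsilon$ is possible, in contrast with Theorem 3.11(ii).

## 5. CONCLUSIONS

Pseudomonotone equilibrium problems with a convex bifunction contain all smooth monotone variational inequalities only on flat Hadamard manifolds. Under (R), and in particular in negative curvature, their fields are strictly pseudomonotone off their zeros. In hyperbolic space this condition describes exactly the continuous subanalytic fields that occur on compact convex sets. Under (R), it also makes the extragradient step unnecessary for solvable problems when the feasible set is bounded or the curvature is bounded below. We have not characterized the representable fields in variable curvature or without subanalyticity.
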